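\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{The position on a high level set under extreme deviation:\\
two sample sizes determine all larger ones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X_1,\dots,X_n$ be i.i.d.\ in $\mathbb R^d$, let $f\geq0$ be such that
$f(X_1)$ is unbounded, and condition the mean of the $f(X_i)$ to be equal to
$a$, or at least $a$. We ask for which sample sizes $n$ the position of $X_1$,
meaning a function of $X_1$ with values in a compact metric space, has a limit
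law as $a\to\infty$. With no further hypothesis, convergence for two sizes
$n<m$ implies convergence for all sizes $k\geq m$, uniformly in $k$. In the
limit any $k-m+1$ positions behave as part of an independent sample in which
all terms, except at most one, follow the limit of the tilted laws.

When $f(X_1)$ has all exponential moments there is no exceptional term, and
the possible sets of sample sizes are exactly $\emptyset$, $\{n\}$ and
$\{n\}\cup[m,\infty)$. Democratic localization leaves only $\emptyset$ and the
half-lines $[m,\infty)$. If $f(X_1)$ has a bounded density with tail
$e^{-g+q}$, $g$ convex and superlinear, then $m\leq3$ when $q$ is bounded and
$m\leq2$ when $q\to0$. Both bounds are attained.
\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent copies of a random vector $X$ in
$\mathbb R^d$, let $f$ be a nonnegative function, and put
$\Sigma_n:=f(X_1)+\dots+f(X_n)$. Broniatowski and Cao \cite{BC} study the sample
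under the extreme deviation events $(\Sigma_n=na)$ and $(\Sigma_n\geq na)$,
where $a\to\infty$. Two principles apply when $f(X)$ has a regular light tail.
The democratic localization principle (DLP) of \cite{FS,BC0} says that all the
values $f(X_i)$ are close to $a$. The Gibbs conditional principle says that
$X_1$ approximately follows the tilted law
\begin{equation}\label{tilt}
\Pi_t(dx):=\frac{e^{tf(x)}}{\phi(t)}P(X\in dx),\qquad \phi(t):=Ee^{tf(X)},
\end{equation}
under which $f$ has mean $a$. It is obtained in \cite{BC} for $n\to\infty$,
under a growth condition on $a=a_n$. Section 5.2 of \cite{BC} uses the two
principles to produce points near the high level set $\{f=a\}$. In the example
$f(x)=x^2$ of its Section 4.5, $X_1$ concentrates near $-\sqrt a$ and
$+\sqrt a$.

One would then like to know where on the level set the point lies. In the
example this means the weights of the two signs, and in higher dimension it
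could mean the law of $X_1/|X_1|$. We call \emph{position} any function $T(X_1)$
with values in a compact metric space. Its conditional law need not converge as
$a\to\infty$, even under all the hypotheses of \cite{BC}, because these concern
$f(X)$ alone. The question of this paper is how convergence depends on the size
of the sample. Which sets can occur as
\[
N:=\{n\geq1:\ \text{the conditional law of }T(X_1)\text{ converges weakly as }
a\to\infty\},
\]
and how are the limits for different sizes related?

The main result, Theorem \ref{main}, assumes only that $f(X)$ is nonnegative
and unbounded. If $N$ contains two integers $n<m$, then it contains every
$k\geq m$, and the convergence is uniform in $k$. The limit for size $k$ is
\[
\Big(1-\frac1k\Big)\nu+\frac1k\,\nu_*,
\]
where $\nu$ is the limit law of the position under tilting and $\nu_*$ is the
law of one exceptional term. The joint limit of any $k-m+1$ positions is also
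identified. If $\phi$ is finite everywhere, then $\nu_*=\nu$. In that case
convergence for two fixed sizes yields the Gibbs principle for the position
along every sequence $a_k\to\infty$, with no regularity or growth condition.

Theorem \ref{class} gives the full list of possible sets $N$, for either
conditioning. In the table $\phi$ is finite everywhere, and intervals are
intervals of integers. In the last two rows $f(X)$ has a bounded density, equal
to $e^{-g+q}$ for large arguments, with $g$ convex.
\begin{center}
\begin{tabular}{ll}
\hline
Hypothesis on $f(X)$ & Possible nonempty sets $N$\\
\hline
no further hypothesis & $\{n\}$ and $\{n\}\cup[m,\infty)$, for any $n<m$\\
DLP for two summands & $[m,\infty)$, for any $m\geq1$\\
$q$ bounded & $[1,\infty)$, $[2,\infty)$, $[3,\infty)$\\
$q\to0$, as in \cite{BC} & $[1,\infty)$, $[2,\infty)$\\
\hline
\end{tabular}
\end{center}
Every entry already occurs for the sign in the example $f(x)=x^2$. For instance,
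there is a light-tailed density for which the weights of the two signs converge
for samples of size $7$ and of every size from $100$ on, and for no other size.
All these statements concern weak convergence of the position. They do not
assert an approximation of the whole law of $X_1$ in variation norm.

We have not found this question in the literature. The closest work is the
following. For fixed $a$ and $n\to\infty$ the Gibbs principle is classical
\cite{Cs,DF}; see \cite{CF} for a recent version for log-concave variables. For
$a_n\to\infty$, the results of \cite{BC} are continued in \cite{BBC}, again under
regularity and growth conditions. For fixed $n$, Gaussian limits for the values
of the summands go back to \cite{BKR}. The location of a single observation in
a remote set, and limits of tilted laws, are computed by Laplace's method under
smoothness and nondegeneracy assumptions \cite{Barbe,Hwang}.

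For heavy tails, Chistyakov \cite{Ch} showed that subexponentiality passes from
two summands to any number, and Armend\'ariz and Loulakis \cite{AL} describe the
conditioned sample as independent apart from one big jump. Those results start
from a hypothesis on the tail. Here the structure with at most one exceptional
term follows from the mere existence of two limits. The case $(n,m)=(1,2)$
contains the known identification of the constant in convolution equivalence
\cite{CNW,FK}; see Section \ref{heavy}.

Section \ref{notation} fixes the notation and the hypotheses. Section
\ref{tools} contains two lemmas, from which the main theorem is derived in
Section \ref{gibbs}. Section \ref{sizes} determines the possible sets $N$. The
construction of an isolated sample size is given in the Appendix.

\section{Notation and hypotheses}\label{notation}

Throughout, $f:\mathbb R^d\to[0,\infty)$ is a Borel function such that
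$Y:=f(X)$ is unbounded, and $T$ is a Borel map from $\mathbb R^d$ to a compact
metric space $\mathcal S$. We write $Y_i:=f(X_i)$, $T_i:=T(X_i)$ and
$\nu(w):=\int w\,d\nu$.

Let $P^{=}_{k,a}$ and $P^{\geq}_{k,a}$ be the laws of $(X_1,\dots,X_k)$ given
$(\Sigma_k=ka)$ and given $(\Sigma_k\geq ka)$. The first is defined only for
almost every $a$ with respect to the law of $\Sigma_k/k$. Limits and bounds
involving it are therefore understood after discarding, for each $k$, a null
set of levels. If $Y$ has a bounded density $p_f$ and $k\geq2$, the usual
version of the conditional law of the positions is weakly continuous in $a$
where $p_f^{*k}(ka)>0$, and no such level needs to be discarded.

Let $N^{=}$ and $N^{\geq}$ be the sets of $n\geq1$ for which the law of $T_1$
under $P^{=}_{n,a}$, respectively $P^{\geq}_{n,a}$, has a weak limit $\nu_n$ as
$a\to\infty$. Since $P^{\geq}_{n,a}$ is a mixture of the $P^{=}_{n,b}$ with
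$b\geq a$,
\begin{equation}\label{incl}
N^{=}\subset N^{\geq},\quad\text{with the same limits.}
\end{equation}
A statement about $N$, $P_{k,a}$ or the expectation $E_{k,a}$ holds for either
conditioning, the same one being used in the hypothesis and in the conclusion.

Since $Y$ is unbounded, the upper semicontinuous function $ta-\log\phi(t)$
attains its maximum over $t\geq0$ at a unique point $t(a)$, which is
nondecreasing in $a$. We put $\Pi^a:=\Pi_{t(a)}$.

The following hypotheses are used only where they are named.
\begin{itemize}
\item[(L)] \emph{Light tail.} $\phi(t)<\infty$ for all $t$.
\item[(D)] \emph{Weak democracy.} $P_{2,a}(Y_1\leq K)\to0$ as $a\to\infty$, for
every $K$.
\item[(B)] \emph{Bounded perturbation.} $Y$ has a bounded density $p_f$, and
$p_f=e^{-g+q}$ on some half-line $[y_0,\infty)$, where $g$ is convex,
$g(y)/y\to\infty$ and $q$ is bounded.
\item[(R)] \emph{Regular case.} (B) holds and $q(y)\to0$ as $y\to\infty$.
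\end{itemize}
Under (L), $f$ has mean $a$ under $\Pi^a$ for $a>EY$, and $t(a)$ increases
continuously to infinity. The DLP for two summands, that is $Y_1/a\to1$ in
$P_{2,a}$-probability, implies (D). Clearly (B) implies (L), and we shall see
that it implies (D). The densities of \cite[Section 2]{BC} satisfy (R).

\begin{ex}[The sign model]\label{sign}
Let $Y\geq0$ have a density and let $\omega:[0,\infty)\to[-1,1]$ be a Borel
function. Given $Y$, put $X=\pm\sqrt Y$ with probabilities
$(1\pm\omega(Y))/2$. Then $X$ has a density on $\mathbb R$. Take $f(x)=x^2$ and
let $T$ be the sign. Then $n\in N$ if and only if $E_{n,a}\,\omega(Y_1)$
converges as $a\to\infty$.
\end{ex}

\section{An Abelian lemma and an estimate on shares}\label{tools}

In both proofs of this section we fix $j\in N$ and $w\in C(\mathcal S)$, and put
$\tilde w:=w-\nu_j(w)$ and $C:=\sup|\tilde w|$. Given $\varepsilon>0$, we choose
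$K>0$ such that
\begin{equation}\label{K}
|E_{j,b}\,\tilde w(T_1)|\leq\varepsilon\qquad\text{whenever }jb>K.
\end{equation}

\subsection{The Abelian lemma}

\begin{lem}\label{abel}
Assume (L). If $j\in N$, then the law of $T$ under $\Pi_t$ converges weakly to
$\nu_j$ as $t\to\infty$. In particular $\nu_j$ is the same for all $j\in N$.
\end{lem}

\begin{proof}
By \eqref{incl} it is enough to treat exceedances. We have
\[
\phi(t)^j\,\Pi_t(\tilde w\circ T)=E\big[\tilde w(T_1)e^{t\Sigma_j}\big]
=\int_{-\infty}^{\infty}te^{ts}E\big[\tilde w(T_1);\Sigma_j\geq s\big]\,ds .
\]
By \eqref{K} this is at most $\varepsilon\phi(t)^j+Ce^{tK}$ in absolute value.
Since $Y$ is unbounded, $e^{tK}/\phi(t)^j\to0$.
\end{proof}

\subsection{The estimate on shares}

Inside a sample of size $k$, a group of $j$ terms is again a conditioned sample.
Its sum may however stay bounded, and then \eqref{K} gives no information. The
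remedy is to weight the group by its share of the total, which is negligible in
exactly that case. Put $R_i:=Y_i/\Sigma_k$. By exchangeability
\begin{equation}\label{share}
E_{k,a}R_i=1/k ,
\end{equation}
an identity familiar from Panjer's recursion \cite{Panjer}.

\begin{lem}\label{key}
Let $j\in N$ and $w\in C(\mathcal S)$. As $a\to\infty$,
\begin{equation}\label{keyeq}
k\,E_{k,a}\Big[\big(w(T_1)-\nu_j(w)\big)\,V\,(R_1+\dots+R_j)\Big]\longrightarrow0,
\end{equation}
uniformly in $k\geq j$ and in the functions $V$ of $X_{j+1},\dots,X_k$ with
$|V|\leq1$.
\end{lem}

\begin{proof}
We show that the left side is at most $j\varepsilon+CK/a$ in absolute value.

Consider the point condition first. Given $\Sigma_j,X_{j+1},\dots,X_k$, the
conditional expectation of $\tilde w(T_1)$ is a function $u(\Sigma_j)$, and
$|u(s)|\,s\leq\varepsilon s+CK$ by \eqref{K}. These variables determine $V$ and
$\Sigma_k$. Hence, by \eqref{share}, the left side of \eqref{keyeq} is bounded by
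\[
k\,E_{k,a}\frac{\varepsilon\Sigma_j+CK}{\Sigma_k}=j\varepsilon+\frac{CK}{a}.
\]

For exceedances, fix $X_{j+1},\dots,X_k$, and put $z:=Y_{j+1}+\dots+Y_k$ and
\[
\psi(s):=\frac{s}{s+z}\,\mathbf 1\{s+z\geq ka\},\qquad s\geq0 .
\]
This function is nondecreasing and right continuous, with $\psi(0)=0$. Taking
the expectation over $X_1,\dots,X_j$ only, we get from \eqref{K}
\[
\big|E\,\tilde w(T_1)\psi(\Sigma_j)\big|
\leq\int\big|E[\tilde w(T_1);\Sigma_j\geq s]\big|\,d\psi(s)
\leq\varepsilon E\psi(\Sigma_j)+CE\psi(\Sigma_j\wedge K).
\]
Here $\psi(\Sigma_j)=(R_1+\dots+R_j)\mathbf 1\{\Sigma_k\geq ka\}$ and
$\psi(\Sigma_j\wedge K)\leq\frac{K}{ka}\mathbf 1\{\Sigma_k\geq ka\}$. Integrate
over $X_{j+1},\dots,X_k$, divide by $P(\Sigma_k\geq ka)$ and use \eqref{share}.
\end{proof}

\section{A Gibbs conditional principle for the position}\label{gibbs}

\subsection{From two sample sizes to all larger ones}

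For two laws $\nu,\nu_*$ on $\mathcal S$ and $r\leq k$, put
\begin{equation}\label{Lambda}
\Lambda_{k,r}:=\frac{k-r}{k}\,\nu^{\otimes r}
+\frac1k\sum_{i=1}^r\nu^{\otimes(i-1)}\otimes\nu_*\otimes\nu^{\otimes(r-i)}.
\end{equation}
To interpret this law, choose one of $k$ indices uniformly. Draw the term with
that index from $\nu_*$ and all other terms from $\nu$, independently. Then
$\Lambda_{k,r}$ is the law of the first $r$ terms.

\begin{thm}\label{main}
Let $f(X)$ be nonnegative and unbounded. Assume that $N$ contains two integers
$n<m$, and define
\[
\nu:=\frac{m\nu_m-n\nu_n}{m-n},\qquad \nu_*:=n\nu_n-(n-1)\nu .
\]
\begin{itemize}
\item[(i)] Both $\nu$ and $\nu_*$ are probability measures. For every $r\geq1$
and $F\in C(\mathcal S^r)$,
\begin{equation}\label{unif}
E_{k,a}F(T_1,\dots,T_r)-\Lambda_{k,r}(F)\longrightarrow0\quad\text{as }a\to\infty,
\end{equation}
uniformly in $k\geq m+r-1$. In particular $[m,\infty)\subset N$.
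\item[(ii)] The law of $T$ under $\Pi^a$ converges weakly to $\nu$ as
$a\to\infty$.
\item[(iii)] Under (L), $\nu_*=\nu$, so that $\Lambda_{k,r}=\nu^{\otimes r}$.
\end{itemize}
\end{thm}

\begin{proof}
For the moment $\nu$ and $\nu_*$ are signed measures of mass one. With
$\mu:=\nu_*-\nu$ we have
\begin{equation}\label{affine}
j\nu_j=j\nu+\mu\qquad\text{for }j=n\text{ and }j=m .
\end{equation}
Below, $o(1)$ refers to $a\to\infty$ and is uniform in $k\geq m+r-1$. Note that
$k>r$.

\emph{Step 1: centered products.} Let $w_1,\dots,w_r\in C(\mathcal S)$ satisfy
$\nu(w_i)=0$. Put $W:=\prod_{i\leq r}w_i(T_i)$, and let $W^{(i)}$ be this product
without its $i$th factor. Define
\[
\alpha_i:=k\,E_{k,a}[WR_i],\qquad \beta(W):=k\,E_{k,a}[WR_k],
\]
and define $\beta(W^{(i)})$ in the same way. By exchangeability, the index $k$ of
$R_k$ may be replaced by any index which does not occur in the product. For the
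empty product, $\beta(1)=1$ by \eqref{share}.

Let $j\in\{n,m\}$. Apply Lemma \ref{key} to the group of $j$ indices
$\{i,r+1,\dots,r+j-1\}$, with $w=w_i$ and $V$ a constant multiple of $W^{(i)}$.
Using \eqref{affine} we obtain
\begin{equation}\label{two}
\alpha_i+(j-1)\beta(W)=j\nu_j(w_i)\,\beta(W^{(i)})+o(1)
=\mu(w_i)\,\beta(W^{(i)})+o(1).
\end{equation}
The main term on the right does not depend on $j$. Subtracting the relations for
$j=m$ and $j=n$ gives $\beta(W)=o(1)$. This holds for every nonempty centered
product, hence also for $W^{(i)}$ when $r\geq2$. So \eqref{two} yields
$\alpha_i=o(1)$ if $r\geq2$, and $\alpha_1=\mu(w_1)+o(1)$ if $r=1$. Since the
shares add up to one,
\begin{equation}\label{moments}
E_{k,a}W=\frac1k\sum_{i=1}^r\alpha_i+\frac{k-r}{k}\,\beta(W)=
\begin{cases}\mu(w_1)/k+o(1)&\text{if }r=1,\\ o(1)&\text{if }r\geq2.\end{cases}
\end{equation}

\emph{Step 2: proof of (i).} We have
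$\Lambda_{k,r}=\nu^{\otimes r}+\frac1k\sum_i\nu^{\otimes(i-1)}\otimes\mu\otimes
\nu^{\otimes(r-i)}$, and $\mu$ has mass zero. So $\Lambda_{k,r}$ gives the value
$\mu(w)/k$ to a single centered factor $w$, and the value $0$ to a product of two
or more centered factors in distinct coordinates. This agrees with
\eqref{moments}. These products and the constants span a dense subspace of
$C(\mathcal S^r)$, and the norms of the $\Lambda_{k,r}$ are bounded in $k$. Hence
\eqref{unif} holds.

In particular $\Lambda_{k,r}$ is a probability measure for $k\geq m+r-1$. Letting
$k\to\infty$ in $\Lambda_{k,1}=\nu+\mu/k$ gives $\nu\geq0$. Let $S$ be a Borel
subset of $\mathcal S$. If $\nu(S)=0$, then $\nu_*(S)=m\Lambda_{m,1}(S)\geq0$. If
$\nu(S)>0$, take $r=k-m+1$ in
\[
0\leq\Lambda_{k,r}(S^r)=\nu(S)^{r-1}\Big(\nu(S)+\frac rk\,\mu(S)\Big).
\]
The last factor is nonnegative and tends to $\nu_*(S)$ as $k\to\infty$.

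\emph{Step 3: proof of (ii).} By \eqref{incl} we may work with exceedances. We use
Csisz\'ar's entropy argument \cite{Cs}. Fix $a$, and put $t=t(a)$ and
$I=ta-\log\phi(t)$. Cram\'er's theorem on the line, which needs no moment
assumption \cite[Section 2.2.1]{DZ}, states that
$P(\Sigma_k\geq ka)=e^{-kI+o(k)}$ as $k\to\infty$. The density of
$P^{\geq}_{k,a}$ with respect to $(\Pi^a)^{\otimes k}$ is therefore at most
\[
e^{-kI}/P(\Sigma_k\geq ka)=e^{o(k)},
\]
and the corresponding relative entropy is $o(k)$. By superadditivity, the
relative entropy of the first marginal with respect to $\Pi^a$ tends to zero. By
Pinsker's inequality, $E_{k,a}w(T_1)\to\Pi^a(w\circ T)$ as $k\to\infty$. Also
$\Lambda_{k,1}(w)\to\nu(w)$. Since \eqref{unif} is uniform in $k$, it follows that
$\Pi^a(w\circ T)\to\nu(w)$ as $a\to\infty$.

Finally, under (L) Lemma \ref{abel} gives $\nu_n=\nu_m$, which proves (iii).
\end{proof}

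The uniformity in $k$ brings us back to the regime of \cite{BC}, in which the
size and the level grow together.

\begin{cor}
Assume (L), and assume that the position converges for two sample sizes. Then for
every sequence $a_k\to\infty$ and every fixed $r$, the laws of
$(T_1,\dots,T_r)$ under $P_{k,a_k}$ and under $(\Pi^{a_k})^{\otimes r}$ both
converge weakly to $\nu^{\otimes r}$ as $k\to\infty$.
\end{cor}

\subsection{Differences between light and heavy tails}\label{heavy}

Without (L) the exceptional term can be present. Let $\bar F(s):=P(Y\geq s)$, and
assume that for some $\gamma\geq0$, some $c<\infty$ and all $y$,
\[
\frac{\bar F(s-y)}{\bar F(s)}\to e^{\gamma y},\qquad
\frac{P(\Sigma_2\geq s)}{\bar F(s)}\to c\qquad(s\to\infty).
\]
Take $T=f$, with values in $\mathcal S=[0,\infty]$. Then $1,2\in N^{\geq}$.
Indeed $\nu_1=\delta_\infty$, and the restriction of $\nu_2$ to $[0,\infty)$ is
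$c^{-1}e^{\gamma y}P(Y\in dy)$. Thus $\nu_*=\delta_\infty$ is the big jump, and
$\nu=2\nu_2-\nu_1$ gives mass $2\phi(\gamma)/c>0$ to $[0,\infty)$.

On the other hand, by Theorem \ref{main}(ii) this mass is $1$ if $\phi(t(a))$
stays bounded and $0$ otherwise. Hence $c=2\phi(\gamma)$. This is the known value
of the constant in convolution equivalence, which goes back to Chover, Ney and
Wainger \cite{CNW}; see Foss and Korshunov \cite{FK} for the general case and its
history.

\section{The sample sizes for which the position converges}\label{sizes}

\begin{thm}\label{class}
Let $f(X)$ be nonnegative and unbounded.
\begin{itemize}
\item[(a)] $N$ is empty, or equal to $\{n\}$, or equal to $\{n\}\cup[m,\infty)$
with $1\leq n<m$.
\item[(b)] Under (D), $N$ is empty or equal to $[m,\infty)$ for some $m\geq1$.
\item[(c)] Under (B), $N$ is empty or equal to $[m,\infty)$ with $m\leq3$.
\item[(d)] Under (R), $N$ is empty or equal to $[m,\infty)$ with $m\leq2$. It is
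nonempty if and only if the law of $T$ under $\Pi_t$ converges weakly as
$t\to\infty$.
\end{itemize}
Conversely, each set listed in one of these parts equals both $N^{=}$ and
$N^{\geq}$ for some sign model which satisfies (L) and the hypothesis of that
part.
\end{thm}

Part (a) follows from Theorem \ref{main}, applied to the two smallest elements of
$N$. The other statements are proved below.

\subsection{Democracy excludes an isolated size}

\begin{proof}[Proof of (b)]
By (a) it is enough to show that $j\in N$ implies $j+1\in N$. We use the notation
of \eqref{K} and put $s:=(j+1)a$.

For the point condition, conditioning on $\Sigma_j$ gives
\[
|E_{j+1,a}\tilde w(T_1)|\leq\varepsilon+CP_{j+1,a}(\Sigma_j\leq K).
\]
Given $Y_1,\dots,Y_{j-1}$, the pair $(Y_j,Y_{j+1})$ is a sample of size two
conditioned on its sum. So the last probability is at most the supremum of
$P_{2,b}(Y_1\leq K)$ over $2b\geq s-K$, which tends to zero by (D).

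For exceedances, conditioning on $Y_{j+1}$ gives
\[
|E_{j+1,a}\tilde w(T_1)|\leq\varepsilon+CP_{j+1,a}(Y_{j+1}\geq s-K)
\leq\varepsilon+C\,\frac{P(Y\geq s-K)}{P(\Sigma_2\geq s)}.
\]
Choose $K'$ with $P(K\leq Y\leq K')>0$. Then
\[
P(K\leq Y\leq K')\,P(Y\geq s-K)\leq P(Y_1\leq K',\ \Sigma_2\geq s),
\]
and the right side is $o(P(\Sigma_2\geq s))$ by (D).
\end{proof}

\subsection{Nearly log-concave densities}\label{lc}

Assume (B). Increase $y_0$ so that $g$ is continuous and nondecreasing on
$[y_0,\infty)$, and set $g=g(y_0)$ on $[0,y_0]$. Then $g$ is convex and
nondecreasing on $[0,\infty)$, and $p_f=\rho e^{-g}$. Here $\rho$ is bounded, and
it is bounded away from zero on $[y_0,\infty)$. Under (R), $\rho(y)\to1$.

For large $a$ choose $\tau=\tau(a)$ so that the probability density proportional
to $e^{\tau y-g(y)}$ on $[0,\infty)$ has mean $a$. Then $\tau\to\infty$. Let
$\sigma$ be the standard deviation of this law, and let $\ell_a(z)$ be its
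density in the variable $z=(y-a)/\sigma$. Since $\ell_a$ is log-concave with mean
$0$ and variance $1$, there are absolute constants $c_0,C_0>0$ such that
\begin{equation}\label{iso}
\ell_a(z)\leq C_0e^{-c_0|z|}\ \text{ for all }z,\qquad
\ell_a(z)\geq c_0\ \text{ for }|z|\leq c_0;
\end{equation}
see \cite[Section 5]{LV}. For a bounded function $\omega$ put
\[
h_a(z):=\rho(a+\sigma z)\,\ell_a(z),\qquad v_a(z):=\omega(a+\sigma z)\,h_a(z).
\]
Both are bounded in absolute value by a fixed multiple of $e^{-c_0|z|}$.

We need two lower bounds. Since $\tau\to\infty$,
\begin{equation}\label{escape}
\int_{a+\sigma z\leq K}\ell_a(z)\,dz\to0\qquad\text{for every }K .
\end{equation}
Together with \eqref{iso}, this shows that $a-c_0\sigma/2\geq y_0$ for large $a$.
So $h_a$ is bounded away from zero on $[-c_0/2,c_0/2]$. Next, $g$ is
nondecreasing, so $\ell_a(z)\geq c_0e^{\tau\sigma z}$ on $[-a/\sigma,0]$.
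Integration gives $\tau\sigma\geq c_0(1-e^{-\tau a})$, so $\tau\sigma$ is bounded
away from zero.

Let $\kappa_a$ be $\delta_0$ for the point condition, and the exponential law of
rate $\tau\sigma$ for exceedances. As a function of $u$, $p_f^{*k}(ka+\sigma u)$
is proportional to $e^{-\tau\sigma u}h_a^{*k}(u)$. The same holds with the factor
$\omega$ inserted in one term. Hence, for $k\geq2$,
\begin{equation}\label{ratio}
E_{k,a}\,\omega(Y_1)=\frac{\int v_a*h_a^{*(k-1)}\,d\kappa_a}{\int h_a^{*k}\,d\kappa_a}.
\end{equation}
By the two lower bounds, the denominator stays away from zero for fixed $k$.
Fourier inversion gives, for large $a$,
\begin{equation}\label{fourier}
|E_{k,a}\,\omega(Y_1)|\leq C_k\int|\hat v_a|\,|\hat h_a|^{k-1}|\hat\kappa_a|\,d\xi .
\end{equation}
For $k=2$ and $\omega=\mathbf 1_{[0,K]}$, the numerator of \eqref{ratio} is at most
$\|v_a\|_1\|h_a\|_\infty$, which tends to zero by \eqref{escape}. Thus (B) implies
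(D), and $N$ is empty or a half-line.

\begin{proof}[Proof of (c)]
Let $n\in N$. We must show that $3\in N$. For $w\in C(\mathcal S)$ take
$\omega(y):=E[w(T(X))\mid Y=y]-\nu_n(w)$, and put
\[
F_a(z):=\int v_a*h_a^{*(n-1)}(z+u)\,\kappa_a(du),\qquad
H_a(z):=\int h_a^{*n}(z+u)\,\kappa_a(du).
\]
As in \eqref{ratio}, $F_a(z)=H_a(z)\,E_{n,b}\,\omega(Y_1)$ for almost every $z$,
where $nb=na+\sigma z$. The mass of $H_a$ is bounded. Under its normalization,
$na+\sigma z$ has the law of $\Sigma_n$ under $\Pi_\tau^{\otimes n}$, minus an
independent exponential variable of rate $\tau$ in the case of exceedances. This
variable tends to infinity in probability. Since $E_{n,b}\,\omega(Y_1)$ is bounded
and tends to zero as $b\to\infty$, we get $\|F_a\|_1\to0$.

Therefore $|\hat v_a|\,|\hat h_a|^{n-1}|\hat\kappa_a|\to0$ uniformly. The three
transforms are uniformly bounded, so $|\hat v_a\hat h_a\hat\kappa_a|^n$ is at most
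a constant times this product. Hence
$M_a:=\sup|\hat v_a\hat h_a\hat\kappa_a|\to0$. By H\"older's inequality and
Plancherel's theorem,
\[
\int|\hat v_a|\,|\hat h_a|^2|\hat\kappa_a|
\leq M_a^{1/2}\int|\hat v_a|^{1/2}|\hat h_a|^{3/2}
\leq M_a^{1/2}\,\|\hat v_a\|_2^{1/2}\,\|\hat h_a\|_2^{3/2}\longrightarrow0 .
\]
By \eqref{fourier}, $3\in N$.
\end{proof}

\begin{proof}[Proof of (d)]
By Lemma \ref{abel} it is enough to show that $2\in N$ whenever the law of $T$
under $\Pi_t$ has a limit $\nu$. Take $\omega(y):=E[w(T(X))\mid Y=y]-\nu(w)$. For
$0\leq\lambda\leq c_0/2$,
\[
\int e^{\lambda z}v_a(z)\,dz
=\Pi_{\tau+\lambda/\sigma}(\omega\circ f)\int e^{\lambda z}h_a(z)\,dz\longrightarrow0 .
\]
Let $v$ be a weak limit point of the $v_a$ in $L^2$, as $a\to\infty$. By the
uniform exponential bound, the Laplace transform of $v$ is analytic in the strip
$|\mathrm{Re}\,\lambda|<c_0$ and vanishes on $[0,c_0/2]$. So $v=0$. Thus $v_a\to0$
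weakly, and the same bound gives $\hat v_a\to0$ pointwise. Being bounded in $L^2$,
the functions $|\hat v_a|$ also tend to zero weakly in $L^2$.

Since $\rho\to1$, \eqref{escape} gives $\|h_a-\ell_a\|_2\to0$. Since $\ell_a$ is
unimodal, its total variation is at most $2C_0$, and
$|\hat\ell_a(\xi)|\leq\min(1,2C_0/|\xi|)$. Hence
\[
\int|\hat v_a|\,|\hat h_a|\leq\|\hat v_a\|_2\,\|\hat h_a-\hat\ell_a\|_2
+\int|\hat v_a(\xi)|\min\Big(1,\frac{2C_0}{|\xi|}\Big)d\xi\longrightarrow0 .
\]
By \eqref{fourier}, $2\in N$.
\end{proof}

\begin{rem}
When the tilted laws of $Y$ are asymptotically Gaussian, as in \cite{BC}, part (d)
is closely related to Beurling's Tauberian theorem \cite{Moh}, combined with the
local limit theorem of \cite{BKR}. The proof above needs only the convexity of
$g$.
\end{rem}

\subsection{All the listed sets occur}

We use the sign model of Example \ref{sign}. By \eqref{incl}, it is enough to prove
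convergence under the point condition and divergence under exceedances. By Lemma
\ref{abel}, once $E_{k,a}\,\omega(Y_1)\to0$ for one size, any other size belongs to
$N$ only if the limit is zero for that size too.

\begin{ex}[$\emptyset$ and $[1,\infty)$ under (R)]
Let $p_f(y)\propto e^{-y^2/2}$ on $[0,\infty)$. If $\omega=0$, then $N=[1,\infty)$.
If $\omega(y)=\cos y$, then $\Pi_t(\omega\circ f)=e^{-1/2}\cos t+o(1)$, and
$N=\emptyset$ by Lemma \ref{abel}.
\end{ex}

\begin{ex}[$[2,\infty)$ under (R) and $[3,\infty)$ under (B)]
Let
\[
\chi(y):=\cos\big(j(y-j^2)^2\big)\quad\text{if }|y-j^2|\leq1\text{ for some integer }j\geq2,
\]
and $\chi(y):=0$ otherwise. For $\theta\in\{0,\frac12\}$ take
\[
p_f(y)\propto(1+\theta\chi(y))\,e^{-y^2/2},\qquad
\omega:=\frac{\chi}{2(1+\theta\chi)}.
\]
Then (B) holds, and (R) holds if $\theta=0$. In Section \ref{lc} we may take
$\rho=1+\theta\chi$, so that $v_a(z)=\frac12\chi(a+\sigma z)\ell_a(z)$. Van der
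Corput's second derivative estimate \cite[Chapter VIII]{Stein}, applied on each
interval $|y-j^2|\leq1$, gives
\[
\sup|\hat v_a|\leq C\sum_{j\geq2}j^{-1/2}\sup_{|y-j^2|\leq1}e^{-(y-\tau)^2/2}
\longrightarrow0 .
\]
By \eqref{fourier}, $3\in N^{=}$ with limit zero.

Let $\theta=0$. Then $2\in N^{=}$ by (d). Given $Y\geq j^2$, the overshoot is of
order $j^{-2}$ in probability, so $E[\omega(Y)\mid Y\geq j^2]\to\frac12$. Hence
$N=[2,\infty)$.

Let $\theta=\frac12$, and write $Y_{1}=j^2+u+z$ and $Y_2=j^2+u-z$. Given
$\Sigma_2\geq2j^2$, the density of $(u,z)$ is proportional to
\[
\big(1+\tfrac12\chi(Y_1)\big)\big(1+\tfrac12\chi(Y_2)\big)\,e^{-2j^2u-u^2-z^2},
\qquad u\geq0,\ |z|\leq j^2+u .
\]
So $u$ is of order $j^{-2}$, and in the limit both $\chi(Y_1)$ and $\chi(Y_2)$ may be
replaced by $\cos(jz^2)\mathbf 1\{|z|\leq1\}$. Now $\cos(jz^2)\to0$ and
$\cos^2(jz^2)\to\frac12$ weakly. With $J:=\int_{-1}^1e^{-z^2}dz$ we get
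\[
E[\omega(Y_1)\mid\Sigma_2\geq2j^2]\longrightarrow\frac{J/8}{\sqrt\pi+J/8}>0 .
\]
Hence $2\notin N^{\geq}$, and $N=[3,\infty)$ by (c).
\end{ex}

\begin{ex}[$[m,\infty)$ under the DLP]
Let $m\geq2$. All congruences are modulo $m+1$. Let $\zeta$ be a nonnegative integer
variable with $P(\zeta=l)\propto\pi(l)e^{-l^2}$, where
\[
\pi(l):=1\ \text{ if }l\equiv0\text{ or }1,\qquad
\pi(l):=\frac1{l+1}\ \text{ if }l\equiv m,\qquad \pi(l):=0\ \text{ otherwise.}
\]
Put $Y:=\zeta+U/m$, with $U$ independent and uniform on $(0,1)$, and let $\omega(Y)$
be the indicator of $\zeta\equiv m$. For the $\zeta_i$, conditioning on $\Sigma_k$ is
a mixture of conditionings on neighbouring values $s$ of $\zeta_1+\dots+\zeta_k$. The
probability of the value $s$ is proportional to $e^{-s^2/k}Z_k(s)$, where
\[
Z_k(s):=\sum_{l_1+\dots+l_k=s}\ \prod_{i=1}^k\pi(l_i)\,e^{-(l_i-s/k)^2}\leq C_k .
\]
For large $s$, any list of residues with sum congruent to $s$ is realized by a term
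with $|l_i-s/k|\leq m+1$ for all $i$. So $Z_k(s)$ is either zero or at least
$c_ks^{-k}$. It follows that $\max_i|\zeta_i-s/k|\leq\sqrt s$ with conditional
probability tending to one, and that the overshoot under exceedances is bounded in
probability. Thus the DLP holds for every fixed size, and so does (D).

Every residue is a sum of $m$ residues from $\{0,1\}$. Hence $Z_m(s)\geq c>0$, and
the conditional probability of $\zeta_1\equiv m$ is $O(1/s)$. So $m\in N^{=}$ with
limit zero.

Let $k<m$ and $s\equiv m$. Then $\Sigma_k\geq s$ if and only if
$\zeta_1+\dots+\zeta_k\geq s$. We have $Z_k(s)\geq c_k/s$, while the values above $s$
have total weight $O(e^{-(s+1)^2/k})$ and are negligible. The value $s$ requires at
least one $\zeta_i\equiv m$. Therefore
$E[\omega(Y_1)\mid\Sigma_k\geq s]\geq1/k-o(1)$, and $N=[m,\infty)$ by (b).
\end{ex}

The next result completes the proof of Theorem \ref{class}. It is proved in the
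Appendix.

\begin{prop}\label{isolated}
Let $1\leq n<m\leq\infty$. There is a sign model satisfying (L) for which
$N^{=}=N^{\geq}=\{n\}\cup[m,\infty)$. For $m=\infty$ this set is $\{n\}$.
\end{prop}

\begin{rem}
Laws whose convolution powers are more regular than the law itself are known in the
theory of long-tailed distributions; see Xu, Foss and Wang \cite{XFW}. An isolated
size comes from a different mechanism, an exact cancellation. At certain levels one
term is large and the other $k-1$ are small. The mean sign of the large term is
chosen to be $-(n-1)$ times that of a small term, so the total vanishes only for
$k=n$.
\end{rem}

\section{Appendix: proof of Proposition \ref{isolated}}

For a power series $F$ let $[F]_s$ be the coefficient of $z^s$. We write
$F\preceq G$ if $|[F]_s|\leq[G]_s$ for all $s$. A \emph{level} of $G$ is an integer
$s$ with $[G]_s>0$.

\subsection{The recursion}

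Put $m_j:=m$ if $m<\infty$, and $m_j:=n+1+j$ otherwise. Start from $A_0:=1+z$ and
$B_0:=1$. Given polynomials $A_j$ and $B_j$, define
\[
b_j:=\deg A_j,\quad x_j:=(m_j-1)(b_j+1),\quad L_j:=2m_jx_j,\quad
G_j:=z^{x_j}A_j^{\,n-1}\sum_{l=0}^{L_j}(\eta_jz)^l,
\]
and
\begin{equation}\label{rec}
A_{j+1}:=A_j\,(1+\delta_jG_j),\qquad B_{j+1}:=B_j\,\big(1-(n-1)\delta_jG_j\big).
\end{equation}
The positive numbers $\eta_j$ and $\delta_j$ are chosen below. By induction, $A_j$ has
nonnegative coefficients, $A_j(0)=1$, $\deg B_j<b_j$, and the coefficients of $B_j$
vanish outside the levels of $A_j$. Also $b_{j+1}=x_j+L_j+nb_j$. Step $j$ changes only
coefficients of degree at least $x_j>b_j$. So $A_j$ and $B_j$ are the truncations at
degree $b_j$ of two power series $A$ and $B$.

For a level $s$ of $A_j^k$ put
\[
u_k^j(s):=[B_jA_j^{k-1}]_s\big/[A_j^k]_s ,
\]
and define $u_k(s)$ in the same way from $A$ and $B$. Then $u_k(s)=u_k^j(s)$ for large
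$j$. Since $\deg B_j<b_j$,
\begin{equation}\label{top}
u_k^j(kb_j)=0\qquad\text{for all }k\geq1 .
\end{equation}

\subsection{Choice of the parameters}

From \eqref{rec},
\[
A_{j+1}^k=\sum_{i=0}^k\binom ki\delta_j^i\,G_j^iA_j^k,\qquad
B_{j+1}A_{j+1}^{k-1}=\sum_{i=0}^k\binom ki\Big(1-\frac{in}{k}\Big)\delta_j^i\,
G_j^iB_jA_j^{k-1}.
\]
Put $k_i:=k+i(n-1)$. The numbers $0,b_j,\dots,k_ib_j$ are levels of $A_j^{k_i}$, and
$L_j\geq b_j$. Hence for $i\geq1$ the levels of $G_j^iA_j^k$ are exactly the integers of
\begin{equation}\label{interval}
\big[\,ix_j,\ i(x_j+L_j)+k_ib_j\,\big].
\end{equation}

For a level $s$ of $A_{j+1}^k$, let $i$ be the least index such that $s$ is a level of
$G_j^iA_j^k$. It does not depend on $\eta_j$ or $\delta_j$. We call $s$ \emph{old} if
$i=0$ and \emph{new} otherwise. Let $s'$ be the largest level of $A_j^{k_i}$ not
exceeding $s-ix_j$. Keeping the lowest power of $\delta_j$, and then the lowest power of
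$\eta_j$, we find
\begin{equation}\label{limit}
\lim_{\eta_j\to0}\ \lim_{\delta_j\to0}\ u_k^{j+1}(s)
=\Big(1-\frac{in}{k}\Big)\,u_{k_i}^j(s').
\end{equation}
If $i\geq2$, then $s$ lies to the right of the interval \eqref{interval} of index $i-1$.
Since $L_j\geq x_j+nb_j$, this gives $s-ix_j\geq k_ib_j$. So $s'=k_ib_j$, and the limit is
zero by \eqref{top}. If $i=1$, the limit is zero when $k=n$, and by \eqref{top} also when
$s\geq x_j+(k+n-1)b_j$.

We now choose $\eta_j$, and then $\delta_j$, so small that two conditions hold. First,
$u_k^{j+1}(s)$ is within $2^{-j}$ of the limit \eqref{limit} for all $k\leq m_j+n$ and all
levels $s$ of $A_{j+1}^k$. There are only finitely many such pairs $(k,s)$. Second,
\begin{equation}\label{small}
\delta_jG_j(z)\leq2^{-j}/n\qquad\text{for }0\leq z\leq j+1 .
\end{equation}
For $k\leq m_j+n$ we then have the following properties.
\begin{itemize}
\item[(P1)] If $s$ is old, then $|u_k^{j+1}(s)-u_k^j(s)|\leq2^{-j}$.
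\item[(P2)] If $s$ is new, and if $k=n$ or $i\geq2$, then $|u_k^{j+1}(s)|\leq2^{-j}$. The
same bound holds for every level $s\geq x_j+(k+n-1)b_j$, since such a level is new.
\item[(P3)] If $i=1$ and $k\geq n$, then $|u_k^{j+1}(s)|\leq|u_{k+n-1}^j(s')|+2^{-j}$.
\end{itemize}

\subsection{The sizes $n$ and $m$}

Take $k=n$. We have $|u_n^0|\leq1$, so (P1) and (P2) give $|u_n^j|\leq3$ for all $j$. They
also give $|u_n(s)|\leq2^{1-j}$ for a level which is new at step $j$. Each step creates
finitely many levels, so $u_n(s)\to0$ as $s\to\infty$.

The bound $|u_n^j|\leq3$ says that $B_jA_j^{n-1}\preceq3A_j^n$. Since $G_j$ contains the
factor $A_j^{n-1}$, \eqref{rec} gives $B_{j+1}-B_j\preceq3(n-1)(A_{j+1}-A_j)$. Hence
\begin{equation}\label{dom}
B\preceq3nA .
\end{equation}

Now take $k=m<\infty$, and let $s$ be new at step $j\geq1$, so that $s\geq x_j$. By
\eqref{interval}, all integers of $[x_{j-1},b_j]$ are levels of $A_j$. So all integers of
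$[mx_{j-1},mb_j]$ are levels of $A_j^m$. Since $x_j>b_j\geq mx_{j-1}$, a new level
satisfies $s>mb_j$, and therefore $s-x_j\geq b_j-m$. Moreover
\[
b_j-m=x_{j-1}+L_{j-1}+nb_{j-1}-m\geq x_{j-1}+(m+2n-2)\,b_{j-1}.
\]
In particular $b_j-m$ is a level of $A_j$, hence of $A_j^{m+n-1}$. If $i=1$, it follows
that $s'\geq b_j-m$. Then (P2) at step $j-1$, with $k=m+n-1$, gives
$|u^j_{m+n-1}(s')|\leq2^{1-j}$. By (P2) and (P3), $|u_m^{j+1}(s)|\leq3\cdot2^{-j}$ for every
new level. With (P1) we conclude that $u_m(s)\to0$.

\subsection{The sign model and the remaining sizes}

By \eqref{small}, $A(z)=(1+z)\prod_j(1+\delta_jG_j(z))$ is finite for all $z>0$. Let
$P(\zeta=l)=[A]_l/A(1)$ and $Y:=\zeta+U$, with $U$ independent and uniform on $(0,1)$. Then
$Y$ has a bounded density and satisfies (L). For each level $l$ of $A$ put
\[
\omega(y):=\frac{[B]_l}{3n[A]_l},\qquad l\leq y<l+1 ,
\]
and put $\omega=0$ elsewhere. By \eqref{dom}, $|\omega|\leq1$. Given
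$\zeta_1+\dots+\zeta_k=s$, the mean of $\omega(Y_1)$ is $u_k(s)/(3n)$. So
$E^{=}_{k,a}\,\omega(Y_1)$ is an average of these numbers over $ka-k\leq s\leq ka$. Thus
$n\in N^{=}$ with limit zero, and $m\in N^{=}$ if $m<\infty$. By Theorem \ref{main},
$\{n\}\cup[m,\infty)\subset N^{=}$.

Finally let $k<m$ with $k\neq n$, and let $j$ be so large that $k\leq m_j-1$. If all
$\zeta_i\leq b_j$, then $\Sigma_k<k(b_j+1)\leq x_j$. Otherwise some $\zeta_i\geq x_j$. So
$(\Sigma_k\geq x_j)$ is the event $(\max_i\zeta_i>b_j)$, and
\[
3n\,E[\omega(Y_1)\mid\Sigma_k\geq x_j]
=\frac{B(1)A(1)^{k-1}-B_j(1)A_j(1)^{k-1}}{A(1)^k-A_j(1)^k}.
\]
Put $\gamma_i:=\delta_iG_i(1)$ and $\Gamma_j:=\sum_{i\geq j}\gamma_i$. By \eqref{rec},
\[
A(1)=A_j(1)\prod_{i\geq j}(1+\gamma_i),\qquad
B(1)=B_j(1)\prod_{i\geq j}\big(1-(n-1)\gamma_i\big).
\]
By \eqref{small}, $B(1)>0$ and $\Gamma_j\to0$. The ratio above therefore equals
\[
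\frac{B_j(1)}{A_j(1)}\cdot\frac{(k-n)\Gamma_j+O(\Gamma_j^2)}{k\Gamma_j+O(\Gamma_j^2)}
\longrightarrow\frac{B(1)}{A(1)}\cdot\frac{k-n}{k}\neq0 .
\]
By Lemma \ref{abel}, $k\notin N^{\geq}$. Together with \eqref{incl}, this proves the
proposition. \qed

\end{document}
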